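# The covariance spectrum determines the noise threshold of attractive activation patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise can be added at the nodes of a network before its activation pattern becomes impossible to estimate. For a Gaussian pattern the answer is read off the eigenvalues of the covariance matrix. For the Ising model the Bayes risk has no known closed form, and earlier spectral conditions are only sufficient. We prove that the Gaussian answer holds for every bounded attractive (log-supermodular) prior, on any graph, at any temperature, and with interactions of any order. After a constant-factor reduction of the noise, projection onto principal components comes within any fixed margin of the Bayes risk. Consistent recovery at noise variance $\sigma^2$ is possible if and only if $\frac1p\sum_i\min(\lambda_i,\sigma^2)\to0$, where $\lambda_1,\dots,\lambda_p$ are the covariance eigenvalues. We also obtain the exact condition for nontrivial recovery and a formula for the limiting Bayes risk. These results rest on a structure theorem: whatever accuracy is achievable from $\kappa$ nats of information about an attractive pattern is nearly achieved by $O(\kappa)$ principal components.

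## 1 Introduction

Sensor readings, gene expression levels and traffic measurements are often too noisy to interpret one node at a time. The standard model for such data on a network of $p$ nodes is

$$y_v=x_v+\zeta_v,\qquad v\in[p]=\{1,\dots,p\},\tag{1}$$

where $\mathbf x\in[0,1]^p$ is a random activation pattern and the $\zeta_v$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\mathbf x$. The smallest achievable mean square error (MSE) is the Bayes risk

$$R_B(\sigma^2)=\tfrac1p\,\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf y]\|^2 .$$

Sharpnack and Singh [21] asked how large $\sigma^2$ can be while $R_B\to0$. For Gaussian and Ising priors they showed that projecting onto eigenvectors of the graph Laplacian can tolerate noise that grows with $p$. The Gaussian Bayes risk is an explicit function of a spectrum. For the Ising model they obtained a sufficient condition, and they left open both upper bounds on the noise threshold and the treatment of higher-order interactions.

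We address these two problems together. Call $\mathbf x$ **attractive** if it has a density $f$, with respect to a product of $\sigma$-finite measures, such that

$$f(\mathbf x\wedge\mathbf x')\,f(\mathbf x\vee\mathbf x')\ge f(\mathbf x)\,f(\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'.\tag{2}$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Condition (2) is also called log-supermodularity, MTP$_2$, or the FKG lattice condition. It holds for the Ising prior $f(\mathbf x)\propto\exp(-\sum W_{uv}(x_u-x_v)^2)$ on $\{0,1\}^p$ with any weights $W_{uv}\ge0$. It also allows external fields of either sign, hypergraph cuts and all other submodular energies, hidden nodes, and continuous activation levels.

Our question is the following. *Can an attractive pattern be recovered in substantially more noise than a Gaussian pattern with the same covariance?* General priors can be: an error-correcting code has uncorrelated coordinates, yet may survive noise of variance $p^{1-o(1)}$. We show that attractive priors cannot. Their whole risk curve follows the Gaussian one, up to errors that depend on neither the prior nor the size of the network. So the noise threshold is spectral, as proposed in [21], provided that the spectrum is that of the covariance. The Laplacian projection can miss the threshold by a power of $p$.

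Section 2 reviews earlier work. Section 3 compares the Bayes rule with principal component projection, and Section 4 derives the thresholds. Section 5 gives examples and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related work

Much of the work following [21] bounds worst-case risk over signals with a small cut or small total variation [10, 16, 20]. In that setting linear estimators are nearly optimal over certain convex classes [3, 11] and far from optimal over others [20]. These results do not identify the Bayes risk of a given prior. Second moments always bound that risk from above, through the best linear estimator. We know of no earlier converse for attractive priors, or even for Ising models on general graphs.

Second moments are known to govern some specific Ising inference problems. They give the threshold for reconstructing the root of a tree from its leaves [5], although this fails for asymmetric binary channels [14]. Galicza and Pete [7] relate reconstruction of the magnetization from few spins to the susceptibility. Huang and Xia [9] use the observation model (1) to reconstruct interfaces of the critical planar Ising model. Our results concern the error averaged over all nodes and assume no geometry.

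The proofs borrow several ideas. The splicing recursion in Lemma 1 is adapted from Razborov's bound on submodular complexity measures [19], and we replace negations by Berkowitz's pseudo-complements [2]. Sequential sampling from shared uniform variables is a standard tool for monotone measures (see [4]). The entropy inequality it yields is close to that of Gozlan, Roberto, Samson and Tetali [8]. We also use Newman's covariance argument [15] and the pinning lemma [13, 17]. The new step is to splice random samplers that share most of their randomness, and to sum the resulting estimates over scales. This removes all dependence on $p$.

## 3 Denoising attractive patterns

Let $\Sigma$ be the covariance matrix of $\mathbf x$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and let $\mathbf P_n$ project onto its leading $n$ eigenvectors. Consider the estimator

$$\widehat{\mathbf x}_n=\mathbb E\mathbf x+\mathbf P_n(\mathbf y-\mathbb E\mathbf x).\tag{3}$$

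Its MSE is $\frac1p\sum_{i>n}\lambda_i+n\sigma^2/p$. Define

$$R_P(\sigma^2)=\frac1p\sum_i\min(\lambda_i,\sigma^2),\qquad R_G(\sigma^2)=\frac1p\sum_i\frac{\lambda_i\sigma^2}{\lambda_i+\sigma^2}.$$

The first is the MSE of (3) for the best $n\ge0$. The second is the MSE of the best affine estimator, and is also the Bayes risk of a Gaussian pattern with covariance $\Sigma$. Note that $R_G\le R_P\le2R_G$. Throughout, $C\ge1$ is an absolute constant that may change between occurrences.

**Theorem 1.** *For every attractive pattern, every $\sigma^2>0$ and every $L\ge1$,*

$$R_B(\sigma^2)\le R_G(\sigma^2)\le R_P(\sigma^2)\le R_B(L\sigma^2)+CL^{-1/11}.$$

The last inequality is the content of the theorem. It uses the observation model only through the mutual information $I(\mathbf x;\mathbf y)$, and follows from a more general statement.

**Theorem 2.** *Let $\mathbf x$ be attractive and let $z$ be any random variable with $I(\mathbf x;z)\le\kappa$ nats. For every integer $n\ge1$,*

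$$\frac1p\sum_{i>n}\lambda_i\le\frac1p\,\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid z]\|^2+C\Big(\frac\kappa n\Big)^{1/10}.$$

The variable $z$ may be the output of a nonlinear compressor or a sequence of adaptively chosen noisy measurements. In every case, $O(\kappa/\varepsilon^{10})$ fixed linear features reconstruct the pattern as well as $z$ does, up to an additive $\varepsilon$.

Here is the idea of the proof. Suppose that a little randomness controlled many nodes that behave differently from one another. A few samples of the pattern would give these nodes distinct binary addresses. Using only $\wedge$ and $\vee$, we could then assemble a hybrid pattern that follows a fresh sample at each address, and this hybrid would have large entropy. But (2) forces the hybrid to have a small cost under the prior, and its entropy is controlled by that cost.

## 4 Noise thresholds for attractive patterns

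The two risks can also be compared at the same noise level. Let $R_0=\frac1p\operatorname{tr}\Sigma$ be the risk with no data.

**Theorem 3.** *For every attractive pattern with $\Sigma\ne0$, the risks at any common noise level satisfy*

$$\exp\big(-CR_G^{-12}\big)\le R_B\le R_G,\qquad R_0-R_G\le R_0-R_B\le C(R_0-R_G)^{1/12}.$$

Both thresholds follow immediately.

**Corollary 1.** *Take any sequence of attractive priors and noise levels.*

*(a) Consistent recovery is possible, meaning $R_B\to0$, if and only if*
$$\frac1p\sum_i\min(\lambda_i,\sigma^2)\to0.$$
*In that case the estimator (3) is consistent for the best choice of $n$.*

*(b) The data are asymptotically useless, meaning $R_0-R_B\to0$, if and only if*
$$\frac1p\sum_i\frac{\lambda_i^2}{\lambda_i+\sigma^2}\to0.$$

On the scale $\sigma^2=p^\gamma$ studied in [21], we also obtain the value of the risk between the thresholds. It equals the variance carried by the eigenvalues that lie below the noise.

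**Corollary 2.** *For a sequence of attractive priors with $p\to\infty$, suppose that $\frac1p\sum_{i:\lambda_i\le p^\gamma}\lambda_i\to\varphi(\gamma)$ for all $\gamma$ in an open interval. Then $R_B(p^\gamma)\to\varphi(\gamma)$ at every continuity point of $\varphi$.*

**Remark.** The form of these bounds cannot be improved, although the exponents presumably can. Independent fair bits have $R_G\sim\sigma^2$ as $\sigma\to0$ and $R_B\le e^{-1/(8\sigma^2)}$. So the exponential in Theorem 3 is necessary. Taking $L\sigma^2=1/(16\ln L)$ shows that the exponent $1/11$ in Theorem 1 cannot be replaced by any number above $1$.

## 5 Noise threshold for some simple models

For an Ising prior on any weighted graph, $\Sigma$ can be estimated in polynomial time by sampling [18]. The quantities in Corollary 1 are therefore computable. Symmetry makes them explicit.

### 5.1 Hierarchical structure

Let the nodes be the $p=2^m$ leaves of a complete binary tree. Let the prior be attractive and invariant under the automorphisms of the tree. Write $g_j$ for the variance of the average of $\mathbf x$ over a subtree with $2^j$ leaves.

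**Corollary 3.** *Suppose that $g_0\to g^*$ and $g_{\lfloor\gamma m\rfloor}\to g(\gamma)$ for all $\gamma\in(0,1)$, with $g$ continuous. Then $R_B(p^\gamma)\to g^*-g(\gamma)$, and averaging $\mathbf y$ over subtrees of a suitable height attains this limit.*

Such averaging is the Haar projection used in [21], which is thus asymptotically Bayes optimal here. As an example, give the root a fair bit and flip it along each edge with probability $a/m$. The leaves form an attractive pattern with $g_j=\frac14(1-2a/m)^{2j}+O(1/m)$. Hence $R_B(p^\gamma)\to\frac14(1-e^{-4a\gamma})$.

### 5.2 Lattice structure

For a translation-invariant attractive prior on a discrete torus of any dimension, the eigenvalues of $\Sigma$ are the values of the power spectrum $\widehat S(\omega)$. Consistent recovery is possible exactly when $\frac1p\sum_\omega\min(\widehat S(\omega),\sigma^2)\to0$. It is achieved by keeping the frequencies with $\widehat S(\omega)>\sigma^2$, whatever the range and order of the interactions.

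### 5.3 A graph on which the Laplacian projection fails

Take the Ising prior on the following forest. Half of the nodes form a path. The others form two equal stars whose centers are joined by an edge of weight $1$. Every other edge has weight $2\ln p$.

On a forest, edges disagree independently, each with probability $1/(1+e^{W_{uv}})$. So with probability at least $1-1/p$ the pattern is constant on the path and on each star. Averaging over these three sets is consistent whenever $\sigma^2=o(p)$, and then so is (3).

The double star has $p/2$ nodes, diameter $3$ and weights at least $1$, so its nonzero Laplacian eigenvalues are at least $2/(3p)$. The path has eigenvalues $8\ln p\,\sin^2(\pi j/p)$, and order $\sqrt{p/\ln p}$ of them are smaller than that. An estimate using fewer of the lowest Laplacian eigenvectors is constant on the double star. It is inconsistent, because the stars disagree with probability tending to $1/(1+e)$. Using $k$ eigenvectors costs $k\sigma^2/p$ in MSE, so the Laplacian projection requires $\sigma^2=o(\sqrt{p\ln p})$.

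### 5.4 A prior that is not attractive

Let $\mathbf x$ list the values of a uniformly random affine function $\mathbb F_2^m\to\mathbb F_2$, with $p=2^m$. This prior is defined by parity constraints on four nodes at a time. Here $\Sigma=\mathbf I/4$, so $R_G\ge1/8$ when $\sigma^2\ge1/4$. However, there are only $2p$ patterns, at mutual Hamming distance at least $p/2$. Choosing the pattern nearest to $\mathbf y$ errs with probability at most $2p\,e^{-p/(16\sigma^2)}$, which vanishes when $\sigma^2=o(p/\ln p)$. Condition (2) therefore cannot be dropped.

## 6 Discussion

Among attractive priors, pairwise covariances decide whether a pattern can be recovered, even when the interactions have arbitrarily high order. At any fixed accuracy margin, nonlinear estimation gains at most a constant factor in tolerable noise.

Our error terms are additive, so they give no information about relative error for sparse patterns with $R_0\to0$. We have not determined the best exponent in Theorem 1, which lies between $1/11$ and $1$. The threshold for detection, also raised in [21], is not treated here.

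## Appendix

Logarithms are natural. We write $h$ for binary entropy and $\mathrm{KL}(a\|b)$ for the divergence between Bernoulli laws. Pinsker's inequality gives $\mathrm{KL}(a\|b)\ge2(a-b)^2$. Let $\psi(t)=t\ln(e/t)$ on $[0,1]$ and $\psi(t)=1$ for $t>1$. Then $\psi$ is concave and nondecreasing, and $h\le\psi$. We use two classical results.

* **Four functions theorem** [1, 12]. If nonnegative functions satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$ for any $\sigma$-finite product measure.
* **FKG inequality** [6, 12]. Bounded nondecreasing functions of an attractive vector have nonnegative covariance. This includes vectors with independent coordinates.

### A. The splicing lemma

Let $\mu$ be a probability mass function on $\{0,1\}^n$ satisfying (2). Its support is closed under $\wedge$ and $\vee$. For $z$ in the support, let $\mu_i(z)$ be the conditional probability that coordinate $i$ equals $1$, given the values $z_1,\dots,z_{i-1}$. Marginals of $\mu$ satisfy (2) by the four functions theorem, so $\mu_i$ is nondecreasing.

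Let $U$ be uniform on $(0,1)^n$, and define $X=\Phi(U)$ recursively by $X_i=\mathbf 1\{U_i\le\mu_i(X)\}$. Then $X\sim\mu$, and $\Phi$ is nonincreasing in $U$.

Fix $0\le\ell<k\le n$, and put

$$A=(U_1,\dots,U_\ell),\quad T=(U_{k+1},\dots,U_n),\quad N=\sum_iX_i,\quad \rho_T(i,j)=\mathbb P(X_i\ne X_j\mid T).$$

**Lemma 1.** *Let $r\ge1$ be an integer and $\varepsilon>0$. Let $G\subseteq[n]$ be a function of $T$ such that $\rho_T(i,j)>\varepsilon$ for all distinct $i,j\in G$. Then*

$$\mathbb E\sum_{i\in G}\operatorname{Var}(X_i\mid A,T)\le n\,\psi\Big(\frac1r+2r\sqrt{\frac kn}\Big)+e^{-\varepsilon r}\,\mathbb E\operatorname{Var}(N\mid A).$$

**Proof.** *Step 1: a submodular cost.* Let $q=(q_1,\dots,q_n)$, where $q_i$ is a measurable $[0,1]$-valued function of $U_1,\dots,U_{i-1}$. Define its pattern by $Z(q)_i=\mathbf 1\{U_i\le q_i\}$. Call $q$ a *rule* if $Z(q)$ always lies in the support of $\mu$. Rules are closed under pointwise $\wedge$ and $\vee$, and $Z$ commutes with both operations. Define

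$$D(q)=\sum_i\mathbb E_U\,\mathrm{KL}\big(q_i\,\|\,\mu_i(Z(q))\big)=\mathbb E_U\big[-\ln\mu(Z(q))\big]-\sum_i\mathbb E_U\,h(q_i).$$

The two expressions agree by the chain rule for $\mu$, since $q_i$ is the conditional mean of $Z(q)_i$ given $U_1,\dots,U_{i-1}$. The first shows that $D\ge0$. The second, together with (2) and the identity $h(a\wedge b)+h(a\vee b)=h(a)+h(b)$, gives

$$D(q\wedge q')+D(q\vee q')\le D(q)+D(q').\tag{4}$$

A list of rules can be sorted pointwise by a fixed sequence of steps, each replacing a pair by its maximum and minimum. By (4), sorting does not increase the total cost.

Each *seed* $\theta\in(0,1)^k$ defines a rule $q^\theta$. For $i\le k$, let $q_i^\theta$ be the bit $\Phi_i(\theta,T)$, which depends only on $\theta$. For $i>k$, let $q^\theta_i=\mu_i(\Phi(\theta,T))$. Then $Z(q^\theta)=\Phi(\theta,T)$, and only the first $k$ coordinates contribute to the cost. For a uniform seed,

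$$\mathbb E D(q^\theta)=H(X_1,\dots,X_k)\le k.$$

All seeds below are uniform, and independent of each other and of $U$.

*Step 2: splicing.* Take seeds $\theta_1,\dots,\theta_d$, and let $t_1\ge\dots\ge t_d$ be their rules sorted pointwise. Put $\Lambda_d=\mathbb E\sum_{w=1}^dD(t_w)$, so that $0\le\Lambda_d\le dk$. Since $\Lambda_r-\Lambda_{2r}\le rk$, we can fix $d\in\{r+1,\dots,2r\}$ such that

$$\Lambda_{d-1}-\Lambda_d\le k.\tag{5}$$

For $1\le w<d$, write $[q]_w=(q\vee t_{w+1})\wedge t_w$. For $l\in[d]$, let $c_l^w=[q^{\theta_l}]_w$. Let $\bar c_l^w$ be the pointwise $w$-th largest of the $d-1$ rules $q^{\theta_j}$, $j\ne l$. Removing one of the $w$ largest entries of a list changes the $w$-th largest from $t_w$ to $t_{w+1}$, and removing any other entry leaves it unchanged. So at every point, one of $c_l^w,\bar c_l^w$ equals $t_w$ and the other equals $t_{w+1}$.

Take a further seed $\vartheta_a$ for each $a\subseteq[d]$. Set $f^w_{0,a}=[q^{\vartheta_a}]_w$. For $l=1,\dots,d$ and $a\subseteq\{l+1,\dots,d\}$, set

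$$f^w_{l,a}=\big(f^w_{l-1,a\cup\{l\}}\wedge c_l^w\big)\vee\big(f^w_{l-1,a}\wedge\bar c_l^w\big).$$

All these rules lie between $t_{w+1}$ and $t_w$. Given $\theta_1,\dots,\theta_d$, the law of $f^w_{l,a}$ does not depend on $a$. Write $f^w=f^w_{d,\emptyset}$. We claim that

$$\sum_{w<d}\mathbb E D(f^w)\le(2d+1)k.\tag{6}$$

Abbreviate one step of the recursion as $g=(f\wedge c)\vee(f'\wedge\bar c)$. The two brackets have minimum $t_{w+1}$. Checking the two possible values of $(c,\bar c)$ shows that also $g=(f'\vee c)\wedge(f\vee\bar c)$, and these brackets have maximum $t_w$. By (4),

$$D(g)+D(t_{w+1})\le D(f\wedge c)+D(f'\wedge\bar c),$$
$$D(g)+D(t_w)\le D(f'\vee c)+D(f\vee\bar c).$$

Add these and take expectations. In each term we may replace $f'$ by $f$, since they have the same conditional law. Two more applications of (4) give

$$2\,\mathbb E D(g)\le2\,\mathbb E D(f)+\mathbb E\big[D(c)+D(\bar c)-D(t_w)-D(t_{w+1})\big].\tag{7}$$

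For any rule $q$, sorting $(t_1,\dots,t_d,q)$ produces $(q\vee t_1,[q]_1,\dots,[q]_{d-1},q\wedge t_d)$. With $q=q^{\vartheta_a}$, this gives

$$\sum_{w<d}\mathbb E D(f^w_{0,a})\le k+\Lambda_d\le(d+1)k.$$

With $q=q^{\theta_l}$, the first and last entries are $t_1$ and $t_d$. So $\sum_{w<d}\mathbb E D(c_l^w)\le k+\Lambda_d-\beta$, where $\beta=\mathbb E[D(t_1)+D(t_d)]$. We also have

$$\sum_{w<d}\mathbb E D(\bar c_l^w)=\Lambda_{d-1},\qquad\sum_{w<d}\mathbb E\big[D(t_w)+D(t_{w+1})\big]=2\Lambda_d-\beta.$$

Summed over $w$, the last term of (7) is therefore at most $k+\Lambda_{d-1}-\Lambda_d$, which is at most $2k$ by (5). Each of the $d$ steps raises the total expected cost by at most $k$. This proves (6).

*Step 3: the hybrid has small entropy.* Define the address of coordinate $i$ and the hybrid pattern $Y$ by

$$a(i)=\{l\in[d]:\Phi_l^{(i)}=1\},\ \text{ where }\Phi_l^{(i)}=\Phi_i(\theta_l,T),\qquad Y_i=\Phi_i(\vartheta_{a(i)},T).$$

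We have $Z(t_w)_i=\mathbf 1\{|a(i)|\ge w\}$. When $|a(i)|=w$, we also have $Z(c_l^w)_i=\mathbf 1\{l\in a(i)\}=1-Z(\bar c_l^w)_i$, so the recursion selects the seed $\vartheta_{a(i)}$ at coordinate $i$. Thus

$$Z(f^w)_i=\begin{cases}1,&|a(i)|>w,\\ Y_i,&|a(i)|=w,\\ 0,&|a(i)|<w.\end{cases}\tag{8}$$

Let $\mathcal F=\sigma(U,\theta_1,\dots,\theta_d)$. We guess $Y_i$ from $\mathcal F$ and $Y_1,\dots,Y_{i-1}$ as follows.

If $|a(i)|\in\{0,d\}$, guess the common value of the bits $\Phi_i(\theta_l,T)$. Given $T$, these $d$ bits and $Y_i$ are independent and identically distributed. An error means that $Y_i$ is the only dissenter among $d+1\ge3$ exchangeable bits. This has probability at most $1/(d+1)$.

If $|a(i)|=w$ with $0<w<d$, guess $\mathbf 1\{U_i\le\mu_i(Z(f^w))\}$. By (8), this uses only the permitted information. An error requires $U_i$ to fall between $f_i^w$ and $\mu_i(Z(f^w))$, and $U_i$ is independent of this pair. By Cauchy–Schwarz, Pinsker's inequality and (6), the expected number of such errors is at most

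$$\sum_{i}\sum_{w<d}\mathbb E\big|f_i^w-\mu_i(Z(f^w))\big|\le\sqrt{n(d-1)(2d+1)k/2}\le d\sqrt{nk}.$$

Let $\pi_i$ be the probability that the guess of $Y_i$ is wrong. The chain rule and the concavity of $\psi$ give

$$H(Y\mid\mathcal F)\le\sum_ih(\pi_i)\le n\,\psi\Big(\frac1r+2r\sqrt{\frac kn}\Big).\tag{9}$$

*Step 4: a lower bound on the entropy.* Let $B_1,B_2,\dots$ be bits that are nonincreasing functions of independent variables, and let $\phi=\mathbb E[B_i\mid B_{<i}]$. Since $\phi$ takes values in $[0,1]$, the difference $\sum_{j<i}B_j-\phi$ is nondecreasing in $B_{<i}$. The FKG inequality gives

$$\operatorname{Var}\phi=\operatorname{Cov}(B_i,\phi)\le\sum_{j<i}\operatorname{Cov}(B_i,B_j).$$

Since $h(t)\ge t(1-t)$, it follows that

$$H(B)\ge\sum_i\mathbb E\operatorname{Var}(B_i\mid B_{<i})\ge\sum_i\operatorname{Var}B_i-\sum_{j<i}\operatorname{Cov}(B_i,B_j).\tag{10}$$

Let $\mathcal G$ be generated by $\mathcal F$ and the first $\ell$ coordinates of every $\vartheta_a$. Given $\mathcal G$, the set $G$ and the addresses are fixed, and the $Y_i$ are nonincreasing in the remaining seed coordinates. So (10) applies conditionally to $(Y_i)_{i\in G}$.

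Coordinates with different addresses use independent seeds, and $\mathbb P(a(i)=a(j)\mid T)=(1-\rho_T(i,j))^d$. Hence

$$\mathbb E\big[\operatorname{Cov}(Y_i,Y_j\mid\mathcal G)\mid T\big]=(1-\rho_T(i,j))^d\;\mathbb E\big[\operatorname{Cov}(X_i,X_j\mid A,T)\mid T\big].$$

The prefactor equals $1$ for $i=j$, and is at most $e^{-\varepsilon r}$ for distinct $i,j\in G$. The covariances on the right are nonnegative by FKG, and their sum over all $i,j\in[n]$ is $\operatorname{Var}(N\mid A,T)$. Therefore

$$H(Y\mid\mathcal F)\ge H\big((Y_i)_{i\in G}\mid\mathcal G\big)\ge\mathbb E\sum_{i\in G}\operatorname{Var}(X_i\mid A,T)-e^{-\varepsilon r}\,\mathbb E\operatorname{Var}(N\mid A,T).$$

Combine this with (9) and $\mathbb E\operatorname{Var}(N\mid A,T)\le\mathbb E\operatorname{Var}(N\mid A)$. ∎

### B. From random probes to principal components

A *probe* is a pair $s=(v,\tau)\in[p]\times[0,1]$, and its outcome is $b_s=\mathbf 1\{x_v>\tau\}$. Note that $x_v=\int_0^1b_{(v,\tau)}\,d\tau$. Let $s_1,s_2,\dots$ be independent uniform probes, independent of everything else. Define

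$$e_K=\frac1p\sum_v\mathbb E\operatorname{Var}(x_v\mid s_1,b_{s_1},\dots,s_K,b_{s_K}).$$

This sequence is nonincreasing, and $e_0=R_0$.

**Lemma 2.** *If $\mathbf x$ is attractive and $K\le n/2$ is a power of two, then*
$$\frac1p\sum_{i>n}\lambda_i\le e_K+C(K/n)^{1/9}.$$

**Proof.** First fix $s_1,\dots,s_n$. The map $\mathbf x\mapsto(b_{s_1},\dots,b_{s_n})$ commutes with $\wedge$ and $\vee$. Applying the four functions theorem to the restrictions of $f$ to its fibers shows that the law $\mu$ of these bits satisfies (2).

For any probe $s$, put $m_s=\mathbb E[b_s\mid b_{s_1},\dots,b_{s_K}]$. In $L^2$, let $\mathcal V_i$ be the span of $1,m_{s_1},\dots,m_{s_{i-1}}$, and let $\delta_i=\operatorname{dist}(m_{s_i},\mathcal V_i)\le1$. Let $\xi_i$ be the normalized component of $m_{s_i}$ orthogonal to $\mathcal V_i$, or zero if $\delta_i=0$. The $\xi_i$ are orthogonal, have mean zero and norm at most one, and satisfy $\delta_i=\mathbb E[m_{s_i}\xi_i]$.

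Realize the bits as $X=\Phi(U)$. Then $m_{s_i}=\mathbb E[X_i\mid U_1,\dots,U_K]$, and each $\xi_i$ is a function of $U$. Let $\tilde U$ be an independent copy of $U$, and set

$$X^{(k)}=\Phi(U_1,\dots,U_k,\tilde U_{k+1},\dots,\tilde U_n).$$

We have $\mathbb E[X_i^{(K)}\xi_i]=\delta_i$ and $\mathbb E[X_i^{(0)}\xi_i]=0$. Telescoping gives

$$\sum_i\delta_i=\sum_{k=1,2,4,\dots,K}J_k,\qquad J_k=\sum_i\mathbb E\Big[\big(X^{(k)}_i-X_i^{(\lfloor k/2\rfloor)}\big)\xi_i\Big].\tag{11}$$

Fix $k$, and put

$$\ell=\lfloor k/2\rfloor,\qquad\alpha=k/n,\qquad r=\lceil\alpha^{-1/4}\rceil,\qquad\varepsilon=2\alpha^{1/4}\ln(e/\alpha).$$

Let $A=(U_1,\dots,U_\ell)$, $T=(\tilde U_{k+1},\dots,\tilde U_n)$ and $\Delta=X^{(k)}-X^{(\ell)}$. Given $(A,T)$, the vectors $X^{(k)}$ and $X^{(\ell)}$ are independent copies of the vector in Lemma 1.

Choose greedily a maximal set $G$ whose pairwise $\rho_T$-distances exceed $\varepsilon$. Assign each $i$ to some $\nu(i)\in G$ with $\rho_T(i,\nu(i))\le\varepsilon$. In the conditional $L^2$ norm given $T$,

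$$\|\Delta_i-\Delta_{\nu(i)}\|_T\le2\sqrt\varepsilon,\qquad\|\Delta_j\|_T^2=2\,\mathbb E\big[\operatorname{Var}(X^{(k)}_j\mid A,T)\mid T\big].$$

Since $T$ is independent of $U$, the $\xi_i$ remain orthogonal given $T$. Therefore

$$\sum_i\mathbb E[\Delta_i\xi_i\mid T]\le2n\sqrt\varepsilon+\sum_{j\in G}\|\Delta_j\|_T\sqrt{|\nu^{-1}(j)|}\le2n\sqrt\varepsilon+\Big(n\sum_{j\in G}\|\Delta_j\|_T^2\Big)^{1/2}.\tag{12}$$

Now average over the probes as well. Given $\mathbf x$, the bits $b_{s_i}$ are independent and identically distributed. The vector $A$ determines the first $\ell$ bits. For $\ell\ge1$, estimating their total $N$ by $\frac n\ell\sum_{i\le\ell}b_{s_i}$ has MSE at most $n(n-\ell)/(4\ell)$. For $\ell=0$, use $\operatorname{Var}N\le n^2/4$. In both cases the average of $\mathbb E\operatorname{Var}(N\mid A)$ is at most $n^2/(2k)=n/(2\alpha)$.

Since $e^{-\varepsilon r}\le\alpha^2$, the right side of Lemma 1 has average at most

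$$n\psi(5\alpha^{1/4})+n\alpha/2\le3n\varepsilon.$$

By (12) and Jensen's inequality, $\mathbb EJ_k\le5n\sqrt\varepsilon\le Cn\alpha^{1/9}$. Summing the geometric series in (11) gives $\sum_i\mathbb E\delta_i\le Cn(K/n)^{1/9}$. As $K\le n/2$, some index $i\in(K,n]$ satisfies

$$\mathbb E\delta_i^2\le\mathbb E\delta_i\le C(K/n)^{1/9}.\tag{13}$$

Fix this $i$ and condition on $s_1,\dots,s_{i-1}$. These probes determine $\mathcal V_i$ and the map $s\mapsto m_s$, while $s_i$ is still uniform. Let

$$\bar x_v=\mathbb E[x_v\mid b_{s_1},\dots,b_{s_K}]=\int_0^1m_{(v,\tau)}\,d\tau.$$

Every element of $\mathcal V_i$ is a function of $b_{s_1},\dots,b_{s_K}$. By Pythagoras and convexity,

$$\operatorname{dist}^2(x_v,\mathcal V_i)\le\mathbb E(x_v-\bar x_v)^2+\int_0^1\operatorname{dist}^2(m_{(v,\tau)},\mathcal V_i)\,d\tau.\tag{14}$$

The space $\mathcal V_i$ is spanned by the constants and fewer than $n$ other variables. The variational characterization of principal components gives $\sum_v\operatorname{dist}^2(x_v,\mathcal V_i)\ge\sum_{j>n}\lambda_j$. Averaging (14) over $v$ and over the probes yields $\frac1p\sum_{j>n}\lambda_j\le e_K+\mathbb E\delta_i^2$. Apply (13). ∎

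The next lemma is a form of the pinning lemma [13, 17], and holds for any prior on $[0,1]^p$. Write $R(z)=\frac1p\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid z]\|^2$.

**Lemma 3.** *If $I(\mathbf x;z)\le\kappa$, then $e_{K-1}\le R(z)+\kappa/(2K)$ for every integer $K\ge1$.*

**Proof.** Let $\mathcal B_j$ denote the first $j$ probes and their outcomes. The chain rule and data processing give $\sum_{j\le K}I(z;b_{s_j}\mid\mathcal B_{j-1},s_j)\le\kappa$. Choose $j\le K$ whose term is at most $\kappa/K$. Pinsker's inequality, followed by Jensen's inequality in $\tau$, gives

$$\frac1p\sum_v\mathbb E\big(\mathbb E[x_v\mid\mathcal B_{j-1},z]-\mathbb E[x_v\mid\mathcal B_{j-1}]\big)^2\le\frac\kappa{2K}.$$

The left side equals $e_{j-1}-R((\mathcal B_{j-1},z))$, which is at least $e_{K-1}-R(z)$. ∎

**Proof of Theorem 2.** Put $\delta=(\kappa/n)^{1/10}$. We may assume $\delta\le1/2$. If $\kappa\le\delta$, then Lemma 3 with $K=1$ gives $R_0\le R(z)+\delta/2$, which suffices. Otherwise take a power of two $K\in[\kappa/\delta,2\kappa/\delta]$. Then $K/n\le2\delta^9\le1/2$, and Lemmas 2 and 3 give $\frac1p\sum_{i>n}\lambda_i\le R(z)+C\delta$. ∎

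**Proof of Theorem 1.** Only the last inequality needs proof. Let $z$ be an observation at noise variance $L\sigma^2$. Each coordinate of $\mathbf x$ has variance at most $1/4$, so the Gaussian capacity bound gives $I(\mathbf x;z)\le\kappa:=p/(L\sigma^2)$.

Put $\delta=L^{-1/11}$. If $\kappa\le\delta$, Lemma 3 gives $R_P(\sigma^2)\le R_0\le R_B(L\sigma^2)+\delta/2$. Otherwise take $n=\lceil\kappa\delta^{-10}\rceil\le2\kappa\delta^{-10}$. By Theorem 2,

$$R_P(\sigma^2)\le\frac1p\sum_{i>n}\lambda_i+\frac{n\sigma^2}p\le R_B(L\sigma^2)+C\delta+2\delta.\qquad∎$$

### C. Comparison at the same noise level

Let $\tilde R(\sigma^2)$ be the average of $\mathbb E\operatorname{Var}(b_s\mid\mathbf y)$ over a uniform probe $s$. If $\mathbf x'$ is a conditionally independent draw from the posterior, then

$$\tilde R=\frac1{2p}\sum_v\mathbb E|x_v-x'_v|,\qquad R_B=\frac1{2p}\sum_v\mathbb E(x_v-x'_v)^2.$$

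Hence $2\tilde R^2\le R_B\le\tilde R$.

**Lemma 4.** *If $\mathbf x$ is attractive and $\varrho=\tilde R(L\sigma^2)>0$, then $\tilde R(\sigma^2)\ge\frac\varrho2\,e^{-L/(2\varrho)}$.*

**Proof.** Let $S=\sum_vx_v$. Fix a probe whose outcome $b$ has variance $V>0$, and put $\chi=\operatorname{Cov}(b,S)$. For $a\in\{0,1\}$, let $\mathbb E_a$ denote expectation given $b=a$, and let $Q_a$ be the corresponding density of $\mathbf y$.

Let $\mathbf Y_t=t\mathbf x+\mathbf B_t$, where $\mathbf B$ is an independent standard Brownian motion, and let $M_a(t,u)=\mathbb E_a[\mathbf x\mid\mathbf Y_t=u]$. We may take $\mathbf y=\sigma^2\mathbf Y_{1/\sigma^2}$. Given $b=a$, the process $\mathbf Y$ has the bounded drift $M_a(t,\mathbf Y_t)$ in its own filtration. Girsanov's theorem and data processing give the mismatched estimation bound (compare [23])

$$\mathrm{KL}(Q_0\|Q_1)\le\frac12\int_0^{1/\sigma^2}\mathbb E_0\|M_1(t,\mathbf Y_t)-M_0(t,\mathbf Y_t)\|^2\,dt.$$

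Conditioning on $b$ or on $\mathbf Y_t$ multiplies $f$ by functions of single coordinates, which preserves (2). The FKG inequality therefore gives three facts.

1. Every coordinate of $M_1-M_0$ lies in $[0,1]$.
2. The map $M_1(t,\cdot)$ is nondecreasing, since its Jacobian is the covariance matrix of an attractive law.
3. Bounded nondecreasing functions of $\mathbf x$ have no larger mean under $\mathbb E_0$ than under $\mathbb E_1$.

By the last two facts, $\mathbb E_0M_1(t,\mathbf Y_t)\le\mathbb E_1M_1(t,\mathbf Y_t)=\mathbb E_1\mathbf x$ coordinatewise. By the first, the integrand is then at most $\mathbb E_1S-\mathbb E_0S=\chi/V$. The Bretagnolle–Huber inequality $\int\min(Q_0,Q_1)\ge\frac12e^{-\mathrm{KL}(Q_0\|Q_1)}$ [22, Lemma 2.6] now gives

$$\mathbb E\operatorname{Var}(b\mid\mathbf y)=V\int\frac{Q_0Q_1}{\mathbb P(b=0)Q_0+\mathbb P(b=1)Q_1}\ge\frac V2\exp\Big(-\frac\chi{2\sigma^2V}\Big).\tag{15}$$

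When $V=0$, read the right side as zero.

Let $\mathbf y'$ be a second observation, with independent noise of variance $L\sigma^2$. Apply (15) to the posterior given $\mathbf y'$, which is attractive, and average over $\mathbf y'$ and the probe. The left side averages to at most $\tilde R(\sigma^2)$, and $V$ averages to $\varrho$. The average of $\chi$ is

$$\frac1p\,\mathbb E\operatorname{Var}(S\mid\mathbf y')\le\frac1p\,\mathbb E\Big(S-\sum_vy'_v\Big)^2=L\sigma^2.$$

The right side of (15) is decreasing in $\chi$. It is jointly convex in $(V,\chi)$, being the perspective of an exponential. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.** Write $R_G=R_G(\sigma^2)$, and let $C_1$ be the constant of Theorem 1. With $L=(2C_1/R_G)^{11}$, that theorem gives $\tilde R(L\sigma^2)\ge R_B(L\sigma^2)\ge R_G/2$. The bound in Lemma 4 increases with $\varrho$, so

$$R_B(\sigma^2)\ge2\tilde R(\sigma^2)^2\ge\frac{R_G^2}8\,e^{-2L/R_G}\ge\exp(-CR_G^{-12}).$$

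For the second claim, note that $(\lambda-\sigma^2/L)_+\le(L+1)\lambda^2/(\lambda+\sigma^2)$ for all $\lambda\ge0$ and $L\ge1$. Theorem 1 at noise variance $\sigma^2/L$ gives

$$R_0-R_B(\sigma^2)\le R_0-R_P(\sigma^2/L)+CL^{-1/11}\le(L+1)(R_0-R_G)+CL^{-1/11}.$$

Take $L=(R_0-R_G)^{-11/12}$. The remaining inequalities restate $R_B\le R_G$. ∎

**Proof of Corollary 2.** Let $F(t)=\frac1p\sum_{i:\lambda_i\le t}\lambda_i$. At most $p/(4Lt)$ eigenvalues exceed $Lt$, so $F(t)\le R_P(t)\le F(Lt)+1/(4L)$. By Theorem 1,

$$F(\sigma^2/L)-CL^{-1/11}\le R_B(\sigma^2)\le F(L\sigma^2)+1/(4L).$$

Take $\sigma^2=p^\gamma$ and $L=p^\eta$. Let $p\to\infty$, and then let $\eta\downarrow0$. ∎

**Proof of Corollary 3.** By symmetry the Haar basis diagonalizes $\Sigma$. The $p/2^j$ wavelets at height $j$ have eigenvalue $2^j(g_{j-1}-g_j)\le2^j$. Summing over $j\le J$ gives $R_P(2^J)\ge g_0-g_J$. With $J=\lfloor(\gamma-\eta)m\rfloor$, Theorem 1 yields

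$$\liminf R_B(p^\gamma)\ge g^*-g(\gamma-\eta).$$

Averaging over subtrees of height $j$ has MSE $g_0-g_j+\sigma^22^{-j}$. With $j=\lfloor(\gamma+\eta)m\rfloor$, this tends to $g^*-g(\gamma+\eta)$. Let $\eta\downarrow0$ sufficiently slowly. ∎
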